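# Learning without Converging: Oscillating GAN Dynamics Recover the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Theory for training Generative Adversarial Networks (GANs) usually treats oscillation as a defect. Liang and Stokes (2019) showed how the interaction between the players can remove it, and asked whether converging is actually better than oscillating for learning a distribution. We show that converging can be much worse. For a Sobolev GAN with a slowly trained discriminator, the time average of Simultaneous Gradient Ascent (SGA) learns an arbitrary distribution on the torus, from any initial generator, using only local gradient steps. This holds even when the generator outputs a single point and the game has no local Nash equilibrium. In the same game, stabilized dynamics can converge exponentially fast to a collapsed generator. Accuracy $\epsilon$ takes $\epsilon^{-O(d)}$ iterations in dimension $d$, and a one-point generator needs an exponent linear in $d$. The dynamics contain a small random perturbation, whose size affects the running time only polylogarithmically. We also prove that unperturbed SGA with a rank-one generator learns a full-rank covariance in time polynomial in $d$.

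## 1 Introduction

This paper studies what gradient dynamics learn when they fail to converge in a zero-sum game
$$\min_{\theta\in\mathbb R^p}\max_{\omega\in\mathbb R^q}U(\theta,\omega).$$
In a GAN (Goodfellow et al., 2014), a generator $g_\theta$ maps an input $Z$ to a sample with law $G_\theta$. A discriminator $f_\omega$ compares this law with the law $P$ of the data $X$. Most analyses aim at the following solution concept.

**Definition 1.1 (Local Nash Equilibrium).** A stationary point of $U$ is a local Nash equilibrium if $\nabla_{\theta\theta}U\succeq0$ and $\nabla_{\omega\omega}U\preceq0$ there. It is stable if both inequalities are strict.

Simultaneous Gradient Ascent (SGA) descends in $\theta$ and ascends in $\omega$. Liang and Stokes (2019) proved that it converges exponentially fast near stable equilibria and can spiral away in bilinear games. They also proved that four modified dynamics restore convergence in bilinear games by using the interaction term $\nabla_{\theta\omega}U$. Their paper ends with two questions.

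- **Is convergence the right goal?** Does reaching a stable equilibrium give a better distribution than oscillating or escaping?
- **How do gradient dynamics learn distributions?** An answer should be both computational and statistical.

These questions matter because GANs may have no local Nash equilibrium (Farnia and Ozdaglar, 2020), and min-max dynamics can be attracted to cycles (Hsieh et al., 2021). In experiments, a collapsed generator often moves from mode to mode without settling (Metz et al., 2017). We address both questions for a GAN with a gradient penalty and instance noise.

- **Convergent case: stabilization can prevent learning.** A small generator has error at least $1/2$ at every parameter value, and its game has no local Nash equilibrium. The interaction term can still make stabilized dynamics converge exponentially fast (Proposition 1).
- **Oscillating case: the trajectory learns the target.** In the same game, SGA with a slow discriminator produces generators whose mixture is $\epsilon$-close to $P$ (Theorem 1). We need no convexity in $\theta$, no realizability, no lower bound on the density and no mixing estimate. From $n$ data points, the minimax Wasserstein rate is reached in $n^{O(1)}$ iterations (Corollary 1).

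**Earlier work.** Mixtures of generators admit approximate equilibria (Arora et al., 2017). Grnarova et al. (2018) obtain one as a time average, but their generator solves a global nonconvex problem in every round. Herding (Welling, 2009; Chen et al., 2010) likewise builds on global maximization. Our generator takes one gradient step per round.

A second approach replaces global optimization by thermal noise. It includes mean-field Langevin games (Lu, 2023) and self-interacting diffusions (Benaïm et al., 2002). The closest model is that of Du et al. (2023), where one diffusing particle interacts with its exponentially weighted past. These analyses use the mixing of a diffusion at positive temperature. In Theorem 1 the total injected noise during the learning time can be negligible, so the exploration comes from the game itself. Benaïm and Gauthier (2017) analyze a self-repelling diffusion through an explicit invariant measure. In our terms, they treat a one-point generator and the uniform target.

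Our discriminator has a smoothed Coulomb kernel, as in Unterthiner et al. (2018). Boufadène and Vialard (2023) and Chizat et al. (2026) prove global convergence of the Coulomb gradient flow. There a whole density moves against a best-responding discriminator. Here no individual generator needs to resemble the target.

Section 2 defines the game and treats convergent dynamics. Section 3 gives the main theorem. Section 4 returns to the two learning problems used in the experiments of Liang and Stokes. All proofs are in Appendix A.

## 2 Convergent Case: The Limits of a Fixed Generator

The data lie on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and generator outputs are read modulo $\mathbb Z^d$. On the torus, $|x|$ denotes distance to the origin. We write $\mathrm{TV}$ for total variation distance and $W_1$ for Wasserstein-1 distance.

Real and generated samples both receive instance noise (Sønderby et al., 2017). Its density $\kappa$ is an even, nonnegative trigonometric polynomial with frequencies $|j|_\infty\le N$. Put
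$$\sigma=\int|x|\,\kappa(x)\,dx,\qquad \bar\kappa=\kappa*\kappa .$$
A product of Jackson kernels has $\sigma=O(\sqrt d/N)$ (DeVore and Lorentz, 1993, Chapter 7).

The discriminator is the Fourier network
$$D_\omega(x)=\sum_j\frac{\sqrt2}{2\pi|j|}\big(\omega_j\cos(2\pi j\cdot x)+\omega_j'\sin(2\pi j\cdot x)\big),$$
with one term for each pair $\pm j$ of nonzero frequencies with $|j|_\infty\le N$. This normalization gives $\int|\nabla D_\omega|^2=|\omega|^2$. Averaging over the instance noise gives $f_\omega=\kappa*D_\omega=\langle\omega,\phi\rangle$, which defines the feature map $\phi$. Write $\phi(\mu)=\int\phi\,d\mu$. The value function is a Sobolev GAN (Mroueh et al., 2018) in penalized form:
$$
\begin{aligned}
U(\theta,\omega)&=\mathbb E f_\omega(X)-\mathbb E f_\omega(g_\theta(Z))-\tfrac12\int|\nabla D_\omega|^2\\
&=\langle\omega,\phi(P)-\phi(G_\theta)\rangle-\tfrac12|\omega|^2 .
\end{aligned}\tag{1}
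$$

The features define the kernel
$$K(x-y)=\langle\phi(x),\phi(y)\rangle=\sum_{j\ne0}\frac{\hat\kappa(j)^2}{4\pi^2|j|^2}\cos(2\pi j\cdot(x-y)).$$
It satisfies $-\Delta K=\bar\kappa-1$. Hence, for every probability measure $\mu$,
$$\omega=\phi(P)-\phi(\mu)\quad\Longrightarrow\quad\Delta f_\omega=\bar\kappa*\mu-\bar\kappa*P.\tag{2}$$

We study stochastic SGA with fixed learning rates $\eta$ and $\beta$:
$$
\begin{aligned}
\theta_{t+1}&=\theta_t+\eta\,\nabla_\theta f_{\omega_t}(g_\theta(Z_t))\big|_{\theta=\theta_t}+s\,\xi_t,\\
\omega_{t+1}&=\omega_t+\beta\big(\phi(X_t)-\phi(g_{\theta_t}(Z_t))-\omega_t\big).
\end{aligned}\tag{3}
$$
The samples $X_t\sim P$, the inputs $Z_t$ and the perturbations $\xi_t\sim N(0,I_p)$ are all independent. The two learning rates can be made equal by rescaling $\omega$.

The simplest generator is the *$m$-point generator*: $Z$ is uniform on $\{1,\dots,m\}$ and $g_\theta(z)=\theta^{(z)}\in\mathbb R^d$.

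**Proposition 1 (Exponential Convergence to Collapse).** *Consider the $m$-point generator. Suppose $P$ has a density $\varrho$ with $4m(8\sigma)^d\|\varrho\|_\infty\le1$.*

1. *Every $\theta$ satisfies $\mathrm{TV}(\kappa*G_\theta,P)\ge1/2$.*
2. *The game has no local Nash equilibrium.*
3. *Let $m=1$, and let $\theta_*$ be a nondegenerate local maximum of $K*P$. Then $(\theta_*,\phi(P)-\phi(\theta_*))$ is stationary. With exact gradients and no perturbation, it is locally exponentially attracting for:*
   - *Consensus Optimization, with a large enough weight and then a small enough step;*
   - *Implicit Updates, with a large enough step and the equation solved near this point;*
   - *SGA, with any fixed $\beta\in(0,1]$ and small enough $\eta$.*

**Remark 1.** In part 3 the generator's own curvature has a negative direction, and the interaction term compensates for it. This is the stabilizing mechanism identified by Liang and Stokes. Here it leads to a solution that is far from the target.

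## 3 Oscillating Case: Non-asymptotic Distribution Learning

We now make the discriminator the slower player. The learned distribution is the exponentially weighted mixture of past generators,
$$Q_0=G_{\theta_0},\qquad Q_{t+1}=(1-\beta)Q_t+\beta\,G_{\theta_t}.\tag{4}$$

**Assumption 3.1 (Target).** $P$ has a Lipschitz density $\varrho$ with $|\nabla\varrho|\le\Lambda(1+\varrho)$ almost everywhere, where $\Lambda\ge1$.

This covers every $\Lambda$-Lipschitz density, including those with disconnected support. It also covers every density whose logarithm is $\Lambda$-Lipschitz. Corollary 1 removes the assumption.

**Assumption 3.2 (Generator).** There are $\Gamma,R\ge1$ and $\zeta\in[0,1]$ with the following properties.

1. For each $z$, the map $\theta\mapsto g_\theta(z)$ is $C^3$. Its first three derivatives have operator norm at most $\Gamma$.
2. For every $\theta$ and every 1-Lipschitz field $u:\mathbb T^d\to\mathbb R^d$ with $|u|\le1$, some $v\in\mathbb R^p$ with $|v|\le R$ satisfies
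$$\mathbb E\,\big|\partial_\theta g_\theta(Z)\,v-u(g_\theta(Z))\big|^2\le\zeta^2.$$

The second condition says that the generator can move its current samples along a smooth field. It does not require the generator to approximate $P$.

The $m$-point generator has $\Gamma=1$, $R=\sqrt m$ and $\zeta=0$. More generally, suppose $Z$ is uniform on $m$ codes, and let $J$ be the Jacobian of the $m$ outputs. If $JJ^T\succeq(m/R^2)I$, then $\zeta=0$. Adding one trainable output bias per code ensures this for any network, with $R=\sqrt m$. For continuous inputs, the condition holds for a collapsed generator whose outputs stay within $\zeta$ of a trainable output bias.

For an accuracy $\epsilon\in(0,1]$, define
$$\delta=\Big(\frac\epsilon4\Big)^2,\qquad S=(2N+1)^{d/2}(2\pi\sqrt d\,N)^2,\qquad\gamma=\frac{\delta^4}{25\,d\,\Lambda^2\Gamma^7R^3S^2}.\tag{5}$$

**Theorem 1 (Distribution Learning: SGA).** *Suppose Assumptions 3.1 and 3.2 hold, with $\Lambda\sigma\le\delta^2$ and $\zeta\le\gamma^2$. Take any perturbation size $0<s\le\gamma^{15}/p$, and run (3) with*
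$$\eta=\frac{\gamma^7}{\log^4(1/s)},\qquad\beta=\eta^2,$$
*from any $\theta_0$ and any $\omega_0$ with $|\omega_0|\le2S$. Then*
$$\mathbb E\,\mathrm{TV}(\kappa*Q_t,P)\le\epsilon\qquad\text{for every }t\ge T_0:=1+\Big\lceil\frac1\beta\log\frac1\gamma\Big\rceil .$$
*The uniform average $\bar G_T=T^{-1}\sum_{t<T}G_{\theta_t}$ satisfies*
$$\mathbb E\,\mathrm{TV}(\kappa*\bar G_T,P)\le\epsilon+2T_0/T.$$
*With Jackson noise of degree $N=O(\sqrt d\,\Lambda\epsilon^{-4})$, there is an absolute constant $C$ such that*
$$T_0\le(R\Gamma)^C\,(2d\Lambda/\epsilon)^{Cd}\,\log^8(1/s).$$

The proof also applies to minibatches of any size and to exact gradients. For a fixed target and small $\epsilon$, the one-point generator satisfies the hypotheses of both Proposition 1 and Theorem 1. Every iterate then has error at least $1/2$, while their mixture has expected error at most $\epsilon$.

**Remark 2 (Mechanism).** The discriminator stores the past, since $\omega_t\approx\phi(P)-\phi(Q_t)$. A point generator that climbs $f_{\omega_t}$ cannot linger where $f_{\omega_t}$ has a direction of positive curvature. Thus $\Delta f_{\omega_t}(\theta_t)$ is at most slightly positive for most $t$. By (2), the generator spends its time where the past generated density does not exceed the data density. This use of the Laplacian is the idea behind Earnshaw's theorem in electrostatics.

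The main step turns that local condition into a global one. We divide it by a regularized data density. The result is a contraction inequality for a smoothed $\chi^2$ divergence between $Q_t$ and $P$. The weight appears only in the proof and is unknown to the algorithm.

**Remark 3 (Size of the Perturbation).** The perturbation is used only to leave saddles. Since $sT_0\to0$ as $s\to0$, its total size during the learning time can be made arbitrarily small. Exact gradients with $s=0$ would stay forever at the stationary point of Proposition 1.

**Corollary 1 (Arbitrary Targets and Finite Samples).** *Let Assumption 3.2 hold with $\zeta=0$, and let $P$ be any probability measure on $\mathbb T^d$. Add to each real sample independent noise with density proportional to $e^{-d|x|/\epsilon}$ on $\mathbb R^d$. Use the parameters of Theorem 1 with $\Lambda=d/\epsilon$ and Jackson instance noise. Then*
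$$\mathbb E\,W_1(Q_t,P)\le3\sqrt d\,\epsilon\qquad(t\ge T_0).$$
*If $d\ge3$ and only $n$ independent data points are available, resample them uniformly and take $\epsilon=n^{-1/d}$. Then $\mathbb E\,W_1(Q_t,P)\le C_d\,n^{-1/d}$ after $(R\Gamma)^C(2d)^{Cd}n^C\log^8(1/s)$ iterations, where $C$ is absolute.*

The rate $n^{-1/d}$ is minimax optimal over all distributions (Singh and Póczos, 2018). The exponential dependence of $T_0$ on $d$ is also unavoidable for this generator.

**Proposition 2 (Simple Lower Bound).** *Let $P$ be uniform. Every mixture $Q$ of $T$ one-point generators satisfies $W_1(Q,P)\ge\frac14(2T)^{-1/d}$.*

Thus, in each fixed dimension, the worst-case learning time of a one-point generator is $\epsilon^{-\Theta(d)}$.

## 4 Two Examples

### 4.1 Mixture of Gaussians

Let $P$ be a mixture of Gaussians of a fixed width, wrapped onto the torus. Assumption 3.1 holds with $\Lambda$ depending only on the width and on $d$. The time $T_0$ is therefore independent of the number, weights and separation of the components.

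By Theorem 1, for $T\gg T_0$ the average generator mass in any region is close to that region's probability under $P$. In this GAN, a generator that hops among separated modes visits them with approximately the correct frequencies.

### 4.2 Learning a Covariance with a Low-Rank Generator

Let $P=N(0,\Sigma)$ on $\mathbb R^d$, where $\alpha I\preceq\Sigma\preceq I$ and $\alpha>0$. Take the generator $g_V(Z)=VZ$, with $V\in\mathbb R^{d\times k}$ and $Z\sim N(0,I_k)$. Take the quadratic discriminator $x^TMx$, with $M$ symmetric. Then $U(V,M)=\operatorname{tr}M(\Sigma-VV^T)$, and SGA is
$$V_{t+1}=V_t+2\eta M_tV_t,\qquad M_{t+1}=M_t+\eta(\Sigma-V_tV_t^T).\tag{6}$$
There is one learning rate, no penalty and no perturbation. If $k<d$, the game has no stationary point, and every $V$ has $\|\Sigma-VV^T\|_F\ge\alpha\sqrt{d-k}$.

**Theorem 2 (Covariance Learning: SGA).** *Let $k,T\ge1$, and put*
$$n_0=dk+\tfrac{d(d+1)}2,\qquad r^2=2n_0\log\tfrac4\alpha+4\log(6T^2),\qquad\eta=\frac1{r^2}\sqrt{\frac{\alpha}{18kT}}.$$
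*Draw $(V_0,M_0)$ with independent $N(0,\alpha/(2k))$ coordinates in a Frobenius-orthonormal basis. With probability at least $1-1/T$, the iterates of (6) satisfy*
$$\Big\|\Sigma-\frac1T\sum_{t<T}V_tV_t^T\Big\|_F\le9r^3\sqrt{\frac{k}{\alpha T}}.$$

For $k=1$, the error is $\tilde O(d^3/\sqrt{\alpha T})$. A Gaussian sample with the learned covariance is $T^{-1/2}\sum_{t<T}V_tZ_t$. The proof finds a Gaussian measure preserved by the continuous-time dynamics, as in Hoover (1985) and Benaïm and Gauthier (2017).

## 5 Conclusions and Future Work

Convergence and distribution learning can pull in opposite directions. In game (1), stabilizing a small generator leaves a constant error. Letting it oscillate and averaging its trajectory learns the target at a polynomial rate in each fixed dimension.

Theorem 1 has several limits. The discriminator is linear in its parameters, and the proof relies on its Sobolev normalization through (2). The tolerance $\zeta\le\gamma^2$ is restrictive for continuous inputs. The exponent $C$ is large, so the prescribed learning rates are not practical advice. It remains open to find the best exponent, and to determine which other discriminators allow local gradient steps to learn every target.

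## Appendix A: Technical Proofs

### Proof of Proposition 1

*Part 1.* By Markov's inequality, the $m$ balls of radius $4\sigma$ around the generator's points have $\kappa*G_\theta$-mass at least $3/4$. Their $P$-mass is at most $m(8\sigma)^d\|\varrho\|_\infty\le1/4$.

*Part 2.* The ball of radius $2\sigma$ has $\kappa$-mass at least $1/2$ and volume at most $(4\sigma)^d$. Cauchy–Schwarz gives
$$\bar\kappa(0)=\int\kappa^2\ge\tfrac14(4\sigma)^{-d}\ge2^dm\|\varrho\|_\infty .$$
At a stationary point, $\omega=\phi(P)-\phi(G_\theta)$. By (2),
$$\Delta f_\omega(\theta^{(1)})\ge\bar\kappa(0)/m-\|\varrho\|_\infty>0.$$
The diagonal block $-m^{-1}\nabla^2f_\omega(\theta^{(1)})$ of $\nabla_{\theta\theta}U$ therefore has negative trace.

*Part 3.* Stationarity follows from $\nabla(K*P)(\theta_*)=0$ and the constancy of $|\phi(\theta)|^2$. At this point put $A=\nabla_{\theta\theta}U$, $C=\nabla_{\theta\omega}U$ and $H=-\nabla^2(K*P)(\theta_*)\succ0$. Differentiation gives $A=H+\nabla^2K(0)$ and $CC^T=-\nabla^2K(0)$. The field $\Xi=(\nabla_\theta U,-\nabla_\omega U)$ has Jacobian
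$$J=\begin{bmatrix}A&C\\-C^T&I\end{bmatrix}.$$
This matrix is invertible because its Schur complement is $A+CC^T=H$. Let $\sigma_J>0$ be its least singular value.

Consensus Optimization with weight $c$ takes the step $-\eta(\Xi+\frac c2\nabla|\Xi|^2)$. Its linearization is $I-\eta(J+cJ^TJ)$. If $c\sigma_J^2>\|J\|$, then $J+cJ^TJ$ has positive definite symmetric part. The linearization is then a contraction for small $\eta$.

Implicit Updates solve $z_{t+1}=z_t-\eta\,\Xi(z_{t+1})$. The local solution has derivative $(I+\eta J)^{-1}$. Its norm is less than one when $\eta\sigma_J>2$.

For SGA, center the coordinates at the stationary point and put $y=\omega-C^T\theta$. The linearized update is
$$\theta^+=\theta-\eta(H\theta+Cy),\qquad y^+=(1-\beta)y+\eta C^T(H\theta+Cy).$$
It changes $|\theta|^2+|y|^2$ by
$$-2\eta\,\theta^TH\theta-\beta(2-\beta)|y|^2+O\big(\eta|\theta||y|+\eta|y|^2+\eta^2|\theta|^2\big).$$
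This is negative definite for small $\eta$. In all three cases, a contracting linearization gives local exponential convergence. ∎

### Preliminaries for Theorem 1

For $0\le i\le3$, the $i$th derivative of $\phi$ has squared operator norm at most $\sum_{j\ne0}\hat\kappa(j)^2(2\pi|j|)^{2i-2}\le S^2$. Also $\int\kappa^2\le S^2$. By induction, $|\omega_t|\le2S$ for all $t$. By the chain rule, the first three derivatives of $\theta\mapsto\phi(g_\theta(z))$ are bounded by $5S\Gamma^3$.

Define
$$L=(5S\Gamma^3)^2,\qquad F_\omega(\theta)=L^{-1}\,\mathbb E f_\omega(g_\theta(Z)),$$
$$\Psi(\theta,\omega)=\max\{\lambda_{\max}(\nabla^2F_\omega(\theta)),0\}+|\nabla F_\omega(\theta)|^{1/2}.$$
Write $F_t=F_{\omega_t}$ and $\Psi_t=\Psi(\theta_t,\omega_t)$. Let $\mathcal F_t$ be generated by the random variables drawn before time $t$. From (5),
$$\gamma=\frac{\delta^4}{d\Lambda^2\Gamma R^3L},\qquad\text{so}\qquad\gamma\le L\gamma\le16^{-4}.$$

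The proof uses three lemmas, all under the hypotheses of Theorem 1. The first adapts the two-trajectory coupling of Jin et al. (2021) to an objective that reacts to the trajectory.

**Lemma 1 (The Generator Rarely Sits at a Saddle).** *Let $I$ be any interval of $W=\lceil1/\beta\rceil$ consecutive times. Then $W^{-1}\sum_{t\in I}\mathbb E\Psi_t\le3\gamma$.*

*Proof.* In this proof, divide $\phi$ and $\omega$ by $\sqrt L$. Put $\Phi(\theta,z)=\phi(g_\theta(z))$ and $h=L\eta$. The dynamics become
$$\theta_{t+1}=\theta_t+h\,\partial_\theta\Phi(\theta_t,Z_t)^T\omega_t+s\xi_t,\qquad\omega_{t+1}=(1-\beta)\omega_t+\beta\big(\phi(X_t)-\Phi(\theta_t,Z_t)\big).$$
Now $F_\omega=\langle\omega,\mathbb E\Phi\rangle$. The map $\Phi$ and its first three derivatives are bounded by one. Moreover $|\omega_t|\le1$ and $|\omega_{t+1}-\omega_t|\le\beta$.

Let $\ell=\log(1/s)\ge1$. Since $\sqrt s\,\ell^4\le76$, we have $\sqrt p\,s\,\ell^4\le76\gamma^{15/2}\le\gamma^7$, so $\sqrt p\,s\le\eta$. Therefore
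$$ps^2\le h^2,\qquad\beta\le h^2,\qquad h\le10^{-8}\gamma^5/\ell^4 .$$
Set
$$n=\lceil2\ell/(h\gamma)\rceil,\qquad b=(n+1)h,\qquad r=1/(100b).$$
Then $1\le b\le3\ell/\gamma$, and
$$b^4h\le10^{-6}\gamma.\tag{7}$$

*Step 1: gradients are small on average.* Smoothness and $\sup|F_{t+1}-F_t|\le\beta$ give
$$\mathbb EF_{t+1}(\theta_{t+1})-\mathbb EF_t(\theta_t)\ge h\,\mathbb E|\nabla F_t(\theta_t)|^2-h^2-\beta .$$
Sum over $I$ and use $|F_t|\le1$:
$$\frac1W\sum_{t\in I}\mathbb E|\nabla F_t(\theta_t)|^2\le\frac2{hW}+h+\frac\beta h\le4h.\tag{8}$$

*Step 2: large moves are rare.* Let $E_t$ be the event that $|\theta_{t+j}-\theta_t|>r$ for some $j\le n+1$. The displacement $\theta_{t+j}-\theta_t$ is the sum of $h\sum_{i<j}\nabla F_{t+i}(\theta_{t+i})$ and a martingale. Each martingale increment has second moment at most $2h^2$.

Apply Cauchy–Schwarz, Doob's inequality, and (8) on the shifts of $I$. This gives
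$$\frac1W\sum_{t\in I}\mathbb E\max_{j\le n+1}|\theta_{t+j}-\theta_t|^2\le8b^2h+16bh\le24b^2h .$$
By Markov's inequality and (7),
$$\frac1W\sum_{t\in I}\mathbb P(E_t)\le24\cdot10^4\,b^4h\le\frac\gamma4.\tag{9}$$

*Step 3: positive curvature causes a large move.* Condition on $\mathcal F_t$. Suppose $H=\nabla^2F_t(\theta_t)$ has largest eigenvalue $\lambda\ge\gamma$, with unit eigenvector $v$. Put $a=1+h\lambda$ and $M=a^{-1}(I+hH)$. Then
$$\|M\|\le1,\qquad Mv=v,\qquad a^n\ge e^{nh\gamma/2}\ge1/s.$$

Construct a second trajectory $(\theta',\omega')$ from the same state and the same random variables, except that $\xi_t$ is replaced by $\xi_t-2(v\cdot\xi_t)v$. The two trajectories have the same conditional law. Put
$$x_j=\theta_{t+1+j}-\theta'_{t+1+j},\qquad y_j=\omega_{t+1+j}-\omega'_{t+1+j},\qquad c=2s\,v\cdot\xi_t .$$
Then $x_0=cv$ and $y_0=0$. The discriminator update gives $|y_j|\le\beta\sum_{i<j}|x_i|$.

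Write $x_{j+1}=x_j+hD_j$, where $D_j$ is the difference of the two stochastic gradients. We have $|D_j|\le|x_j|+|y_j|$. Let $\mathbf 1_j$ indicate that both trajectories stay within $r$ of $\theta_t$ through time $t+1+j$.

For $j<n$, the Hessian of $F_{t+1+j}$ on this ball differs from $H$ by at most $r+n\beta$. Hence, when $\mathbf 1_j=1$,
$$\big|\mathbb E[D_j\mid\mathcal F_{t+1+j}]-Hx_j\big|\le(r+n\beta)|x_j|+|y_j|.\tag{10}$$

Since $c\ne0$ almost surely, we may define
$$u_0=v,\qquad u_{j+1}=Mu_j+\mathbf 1_j\,\frac{h\,(D_j-Hx_j)}{c\,a^{j+1}}.$$
When $\mathbf 1_j=1$, we have $u_i=x_i/(ca^i)$ for all $i\le j+1$. Let $B=\max_{j\le n}\|u_j\|_{L^2}$, which is finite by the deterministic bounds above. The bound on $y_j$ gives
$$\big\|\mathbf 1_j\,y_j/(ca^j)\big\|_{L^2}\le n\beta B.$$

Split the last term of the recursion for $u_{j+1}$ into its conditional mean and a martingale difference. By (10), the mean has $L^2$ norm at most $h(r+2n\beta)B$. The martingale difference has $L^2$ norm at most $h(1+n\beta)B\le2hB$.

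Now unroll the recursion, using $\|M\|\le1$ and the orthogonality of martingale differences. For all $j\le n$,
$$\|u_j-v\|_{L^2}\le\big(nh(r+2n\beta)+2h\sqrt n\big)B\le\big(0.01+2b^2h+2\sqrt{bh}\big)B\le B/50 .$$
Thus $B\le50/49$ and $\|u_n-v\|_{L^2}\le1/49$. In particular, $\mathbb P(|u_n|<1/2)<0.01$. Also $\mathbb P(|c|<s/2)<0.2$.

Outside these two events, $\mathbf 1_n=1$ would imply
$$2r\ge|x_n|=|c|\,a^n|u_n|\ge1/4,$$
which contradicts $r\le0.01$. At least one trajectory therefore leaves the ball with probability at least $0.79$. Since the trajectories have the same law, $\mathbb P(E_t\mid\mathcal F_t)\ge1/4$.

*Conclusion.* Step 3 and (9) show that the event $\lambda_{\max}(\nabla^2F_t(\theta_t))\ge\gamma$ has average probability at most $\gamma$ over $I$. The Hessian has norm at most one, so the first term of $\Psi_t$ has average expectation at most $2\gamma$. By (8) and Jensen's inequality, the second has average expectation at most $(4h)^{1/4}\le\gamma$. ∎

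We return to the original scaling and introduce the weight
$$w=\bar\kappa*\varrho+\delta .$$
Assumption 3.1 gives $|\nabla w|\le\Lambda(1+\bar\kappa*\varrho)$. Hence
$$w\ge\delta,\qquad\int w=1+\delta,\qquad|\nabla\log w|\le\Lambda/\delta.\tag{11}$$

**Lemma 2 (From Parameters to Samples).** *For every $\theta$ and every $|\omega|\le2S$,*
$$\int\frac{\Delta f_\omega}{w}\,dG_\theta\le\frac\delta\gamma\,\Psi(\theta,\omega)+4\delta .$$

*Proof.* Put $f=f_\omega/L$, $F=F_\omega$ and $Y=g_\theta(Z)$. Both $\nabla f$ and $\nabla^2f$ are bounded by one.

Apply Assumption 3.2 to the field $u=\nabla f$. The resulting vector $v$ satisfies $v\cdot\nabla F\ge\mathbb E|\nabla f(Y)|^2-\zeta$. Therefore
$$\mathbb E|\nabla f(Y)|\le\sqrt{R|\nabla F|}+\sqrt\zeta.\tag{12}$$

Let $B=\Lambda\delta^{-3/2}$. By (11), each field $u=B^{-1}w^{-1/2}e_i$ is bounded by one and is 1-Lipschitz. For its vector $v$, the chain rule gives
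$$
\begin{aligned}
v^T\nabla^2F\,v&=\mathbb E\big[(\partial_\theta g\,v)^T\nabla^2f(Y)(\partial_\theta g\,v)\big]+\mathbb E\big[\nabla f(Y)\cdot\partial^2_\theta g[v,v]\big]\\
&\ge B^{-2}\,\mathbb E\frac{\partial_{ii}f(Y)}{w(Y)}-3\zeta-\Gamma R^2\,\mathbb E|\nabla f(Y)|.
\end{aligned}
$$
The left side is at most $R^2\max\{\lambda_{\max}(\nabla^2F),0\}$. Sum over $i$ and use (12):
$$\int\frac{\Delta f_\omega}w\,dG_\theta\le dB^2L\Gamma R^3\big(\Psi+4\sqrt\zeta\big)=\frac\delta\gamma\big(\Psi+4\sqrt\zeta\big).$$
The claim follows from $\sqrt\zeta\le\gamma$. ∎

The next lemma turns the weighted Laplacian into a positive semidefinite bilinear form. Define
$$\tilde\kappa(x)=\kappa(x)e^{-\Lambda|x|/\delta},\qquad\langle\mu,\nu\rangle_w=\int\frac{(\tilde\kappa*\mu)(\tilde\kappa*\nu)}{w},\qquad\|\mu\|_w^2=\langle\mu,\mu\rangle_w .$$

**Lemma 3 (From Curvature to $\chi^2$).** *Let $\mu,\nu$ be probability measures, and let $\omega=\phi(P)-\phi(\mu)$. Then $\|\mu\|_w^2\le S^2/\delta$, and*
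$$\langle\nu,\mu\rangle_w-1\le\int\frac{\Delta f_\omega}{w}\,d\nu.\tag{13}$$
*The quantity $\|\mu\|_w^2-1+3\delta$ is nonnegative, and*
$$\mathrm{TV}(\kappa*\mu,P)\le\tfrac32\delta+\tfrac12\sqrt{(1+\delta)\big(\|\mu\|_w^2-1+3\delta\big)}.\tag{14}$$

*Proof.* The first bound follows from $w\ge\delta$ and $\int(\kappa*\mu)^2\le\int\kappa^2\le S^2$.

By (11), $\kappa(x-u)/w(x)\ge\tilde\kappa(x-u)/w(u)$. Since $\kappa\ge\tilde\kappa\ge0$,
$$\frac{\bar\kappa(x-y)}{w(x)}=\int\frac{\kappa(x-u)\kappa(u-y)}{w(x)}\,du\ge\int\frac{\tilde\kappa(u-x)\tilde\kappa(u-y)}{w(u)}\,du .$$
Integrate against $\nu(dx)\mu(dy)$. Together with (2) and $\bar\kappa*\varrho\le w$, this proves (13).

Next, $\int\tilde\kappa\ge1-\Lambda\sigma/\delta\ge1-\delta$. Therefore
$$0\le\int\frac{(\tilde\kappa*\mu-w)^2}{w}=\|\mu\|_w^2-2\int\tilde\kappa+\int w\le\|\mu\|_w^2-1+3\delta .$$
By Cauchy–Schwarz, $\|\tilde\kappa*\mu-w\|_1$ is at most the square root in (14). Also $\|\kappa*\mu-\tilde\kappa*\mu\|_1\le\delta$.

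Finally, $\|\nabla\varrho\|_1\le2\Lambda$ and $\int|x|\bar\kappa\le2\sigma$. Hence $\|w-\varrho\|_1\le\delta+4\Lambda\sigma\le2\delta$. The triangle inequality gives (14). ∎

### Proof of Theorem 1

*Step 1: the discriminator records the mixture.* Write $G_t=G_{\theta_t}$ and $e_t=\omega_t-\phi(P)+\phi(Q_t)$. By (3) and (4),
$$e_{t+1}=(1-\beta)e_t+\beta\big[\phi(X_t)-\phi(P)-\phi(g_{\theta_t}(Z_t))+\phi(G_t)\big].$$
The bracket is a martingale difference with second moment at most $2S^2$. Also $|e_0|\le4S$. Hence
$$\mathbb E|e_t|\le4S(1-\beta)^t+S\sqrt{2\beta}.\tag{15}$$

*Step 2: a contraction inequality.* Apply (13) with $\mu=Q_t$ and $\nu=G_t$, which corresponds to the parameter $\omega_t-e_t$. We have $|\Delta f_{e_t}|/w\le dS|e_t|/\delta$. Lemma 2 then gives
$$\mathbb E\langle G_t,Q_t\rangle_w-1\le c_t:=\frac\delta\gamma\,\mathbb E\Psi_t+4\delta+\frac{dS}\delta\,\mathbb E|e_t|.$$

Expanding the square in (4) yields
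$$\|Q_{t+1}\|_w^2-1=(1-\beta)^2\big(\|Q_t\|_w^2-1\big)+2\beta(1-\beta)\big(\langle G_t,Q_t\rangle_w-1\big)+\beta^2\big(\|G_t\|_w^2-1\big).$$
Take expectations and iterate. Since $c_i\ge0$ and $1-(1-\beta)^2\ge\beta$,
$$\mathbb E\|Q_t\|_w^2-1\le\frac{S^2}\delta\big((1-\beta)^{2t}+\beta\big)+2\beta\sum_{i<t}(1-\beta)^{2(t-1-i)}c_i.\tag{16}$$

*Step 3: bounding the sum.* Split $\{0,\dots,t-1\}$ into intervals of length $W$, going backward from $t-1$. The earliest interval may be shorter, but it lies in $\{0,\dots,W-1\}$ and $\Psi_i\ge0$. Lemma 1 bounds the sum of $\mathbb E\Psi_i$ over each interval by $3\gamma W$. The $\Psi$ terms therefore contribute at most
$$\frac{6\beta W\delta}{1-(1-\beta)^{2W}}\le\frac{12\delta}{1-e^{-2}}\le14\delta .$$

The constant term $4\delta$ contributes at most $8\delta$. By (15), the $e_i$ terms contribute at most
$$\frac{dS^2}{\delta}\big(8(1-\beta)^{t-1}+2\sqrt{2\beta}\big).$$
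For $t\ge T_0$ we have $(1-\beta)^{t-1}\le\gamma$, and always $\sqrt\beta\le\gamma$. The last contribution and the first term of (16) then total at most $13dS^2\gamma/\delta\le\delta$.

We conclude that $\mathbb E\|Q_t\|_w^2-1\le23\delta$. By (14), Jensen's inequality and $\delta\le1/16$,
$$\mathbb E\,\mathrm{TV}(\kappa*Q_t,P)\le\tfrac32\delta+\tfrac12\sqrt{26\delta(1+\delta)}\le4\sqrt\delta=\epsilon .$$

*Step 4: the remaining claims.* Summing (4) gives
$$\bar G_T=\frac1T\sum_{t<T}Q_t+\frac{Q_T-Q_0}{\beta T}.$$
Its expected error is therefore at most $\epsilon+T_0/T+1/(\beta T)\le\epsilon+2T_0/T$.

Finally, $T_0=O\big(\gamma^{-14}\log(1/\gamma)\log^8(1/s)\big)$. Substituting $N=O(\sqrt d\,\Lambda\epsilon^{-4})$ into (5) gives the stated bound. ∎

### Proof of Corollary 1

The added noise has mean length $\epsilon$, and its log-density is $(d/\epsilon)$-Lipschitz. Convolution and wrapping preserve the latter property. The noisy target $\tilde P$ thus satisfies Assumption 3.1, and $W_1(\tilde P,P)\le\epsilon$.

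The torus has diameter $\sqrt d/2$. Theorem 1 applied to $\tilde P$ gives
$$\mathbb E\,W_1(Q_t,P)\le\sigma+\tfrac{\sqrt d}2\,\mathbb E\,\mathrm{TV}(\kappa*Q_t,\tilde P)+\epsilon\le3\sqrt d\,\epsilon .$$

For the second claim, condition on the data and apply this bound to their empirical measure $\hat P_n$. For $d\ge3$, every distribution on a unit cube satisfies $\mathbb E\,W_1(\hat P_n,P)\le C_dn^{-1/d}$ (Fournier and Guillin, 2015, Theorem 1). Torus distances are no larger than Euclidean ones, so the triangle inequality completes the proof. ∎

### Proof of Proposition 2

Put $r=\frac12(2T)^{-1/d}$. The balls of radius $r$ around the $T$ atoms have total volume at most $1/2$. Any coupling must therefore move at least half of the mass by a distance of at least $r$. ∎

### Proof of Theorem 2

*Step 1: an invariant Gaussian measure.* Write $z=(V,M)$, with the Frobenius norm. Then (6) iterates the map $\Phi(z)=z+\eta b(z)$, where $b(z)=(2MV,\ \Sigma-VV^T)$. Define the quadratic form
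$$\mathcal E(z)=\tfrac k2\operatorname{tr}(V^T\Sigma^{-1}V)+k\operatorname{tr}(\Sigma^{-1}M^2).$$
Direct differentiation gives
$$\nabla\mathcal E\cdot b=2k\operatorname{tr}(V^T\Sigma^{-1}MV)+2k\operatorname{tr}\big(\Sigma^{-1}M(\Sigma-VV^T)\big)=2k\operatorname{tr}M=\operatorname{div}b.\tag{17}$$

Let $\nu$ be the Gaussian probability measure with density proportional to $e^{-\mathcal E}$. We have $\frac k2|z|^2\le\mathcal E(z)\le\frac k\alpha|z|^2$. It follows that the law of $z_0$ has density at most $(2/\alpha)^{n_0/2}$ with respect to $\nu$. It also follows that $\nu$ has covariance at most $I$. Hence the ball $\mathcal B=\{|z|\le r\}$ satisfies
$$\nu(\mathcal B^c)\le e^{-r^2/4}\,\mathbb E_\nu e^{|z|^2/4}\le2^{n_0/2}e^{-r^2/4}.$$

*Step 2: one step nearly preserves $\nu$.* We have $r^2\ge n_0\ge d$. On $\mathcal B$, this gives $|b|\le3r^2$ and $\|\partial b\|\le3r$. Since $3\eta r\le1/2$, the map $\Phi$ is injective on $\mathcal B$, and
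$$\log\det\partial\Phi\ge\eta\operatorname{div}b-9n_0\eta^2r^2 .$$
Because $\mathcal E$ is quadratic, $\mathcal E(\Phi z)=\mathcal E(z)+\eta\nabla\mathcal E\cdot b+\eta^2\mathcal E(b)$. The first-order terms cancel by (17), so on $\mathcal B$,
$$\mathcal E(\Phi z)-\mathcal E(z)-\log\det\partial\Phi(z)\le18\eta^2kr^4/\alpha=1/T .$$
By change of variables, $\nu(\mathcal B\cap\Phi^{-1}A)\le e^{1/T}\nu(A)$ for every Borel set $A$.

*Step 3: the trajectory stays bounded.* Let $A_t$ be the set of initial points whose trajectory is first outside $\mathcal B$ at time $t$. Then $A_0=\mathcal B^c$ and $A_{t+1}=\mathcal B\cap\Phi^{-1}A_t$. Step 2 gives $\nu(A_t)\le e\,\nu(\mathcal B^c)$ for $t\le T$. The probability of leaving $\mathcal B$ by time $T$ is therefore at most
$$(T+1)\,e\,(4/\alpha)^{n_0/2}e^{-r^2/4}=\frac{e(T+1)}{6T^2}\le\frac1T .$$

On the complementary event, sum the discriminator update in (6):
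$$\Big\|\Sigma-\frac1T\sum_{t<T}V_tV_t^T\Big\|_F=\frac{\|M_T-M_0\|_F}{\eta T}\le\frac{2r}{\eta T}\le9r^3\sqrt{\frac k{\alpha T}}.\qquad∎$$
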